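# Dispatch-Following Incentives of Temporal Locational Marginal Pricing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The pricing of rolling-window economic dispatch with ramping limits is revisited for a single bus with convex bids, feasible look-ahead windows, and known current demand. Guo, Chen, and Tong proved that the temporal locational marginal price (TLMP) supports this dispatch as a strong equilibrium with zero lost opportunity cost, whatever the forecasts of future demand. A shorter proof is given here, in which one entry of the operator's schedule is changed and two costs are compared. When TLMP is defined as a marginal benefit and that derivative exists, the proof uses no duality. When TLMP is defined by optimal multipliers, it uses no derivatives and allows any choice of multipliers. Neither case needs the envelope theorem, the optimality conditions of the generator's problem, or a prior result on one-shot dispatch.

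## I. Introduction

We consider a real-time market that is cleared one interval at a time. At each step, the operator optimizes a short window of forecast demand and implements only the first interval. A generator may then be positioned for a ramp that never arrives, and a uniform price can leave it wishing it had ignored its instructions.

Guo, Chen, and Tong [1] addressed this problem with a generator-specific price, TLMP. Their central result [1, Theorem 5]¹ is that the rolling-window TLMP (R-TLMP) makes the dispatch optimal for every generator, both interval by interval and in hindsight. This paper gives a direct proof of that theorem.

¹ Numbering follows the arXiv version of [1] that has six theorems.

### A. Related work

TLMP originates in [2] and is developed in [1]. The theorem has been extended to networks [3], storage [4], scenario-based dispatch [5], and reserves [6]. Werner et al. [7] obtain per-stage and ex-post equilibria for a wide class of dispatch policies. Recent work builds a uniform price from the largest TLMP [8].

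The simplest complete proof we know for the present model is that of [1]. It derives a multiplier formula for TLMP from the envelope theorem. It then matches the Karush–Kuhn–Tucker (KKT) systems of the operator and the generator to obtain a one-shot theorem, which it applies to each window. The proof for storage in [4] also starts from a KKT system.

Two ideas in our proof come from [1]. One is to sum a single-interval optimality property over the horizon. The other is the remark, offered there as intuition, that TLMP decouples the Lagrangian in time. Our two estimates are also of classical types. The first is the difference-quotient argument for minimizing the sum of a convex and a differentiable function [9, Ch. II]. The second is a Lagrangian comparison in the manner of Everett [10].

### B. Summary of results, contexts, and limitations

The contribution is the proof of Theorem 2, which restates [1, Theorem 5] with no added assumption. The proof is in Appendix D and invokes no result of [1]. TLMP is described in [1] both as a derivative and by a multiplier formula, and we settle each description with one chain of inequalities.

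The same change of one entry recovers the obstruction to uniform pricing [1, Theorem 3], the agreement of the two descriptions when both exist, and truthful bidding by price takers [1, Theorem 6]. For feasible but inexact window solutions, it bounds the total lost opportunity cost by the sum of the duality gaps.

We keep the single-bus model of [1]. Market power and the operator's revenue adequacy are not treated.

### C. Notations and nomenclature

Generators are indexed by $i=1,\dots,N$ and intervals by $t\in\mathscr H=\{1,\dots,T\}$. Generator $i$ has capacity $\bar g_i$, ramp limits $(\underline r_i,\bar r_i)$, and a given initial output $g^{\rm R}_{i0}$. Its bid-in cost $f_{it}:[0,\bar g_i]\to\mathbb R$ is convex, except in Corollary 2. An asterisk marks the solution of one window, and the superscript R marks implemented dispatch.

## II. Multi-Interval Dispatch and Pricing Models

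### A. Rolling-window economic dispatch

At time $t$, the operator holds forecasts $\hat d_s$ for $s\in\mathscr H_t=\{t,\dots,t+W-1\}$. The first equals the actual demand, $\hat d_t=d_t$, and the others are arbitrary. With $g_{i(t-1)}$ fixed at $g^{\rm R}_{i(t-1)}$, the operator solves

$$
\begin{array}{rl}
\underset{\mathbf G=[g_{is}]}{\text{minimize}} & F(\mathbf G)=\sum_{i}\sum_{s\in\mathscr H_t} f_{is}(g_{is})\\[2pt]
\text{subject to} & \text{for all } i \text{ and } s\in\mathscr H_t,\\
\lambda_s: & \sum_i g_{is}=\hat d_s,\\
(\underline\mu_{i(s-1)},\bar\mu_{i(s-1)}): & -\underline r_i\le g_{is}-g_{i(s-1)}\le \bar r_i,\\
& 0\le g_{is}\le\bar g_i .
\end{array}\tag{1}
$$

As in [1], each window is assumed to have a solution. Let $\mathbf G^*$ be any solution and $F^*=F(\mathbf G^*)$. The implemented dispatch is $g^{\rm R}_{it}=g^*_{it}$. We omit the window index from $F$, $\mathbf G^*$, and the multipliers.

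### B. Shadow prices

Let $\mathcal B$ be the box of schedules that satisfy the capacity limits. For multipliers with $\underline\mu,\bar\mu\ge0$, define the affine function

$$
\begin{aligned}
R(\mathbf G)={}&\sum_s\lambda_s\Big(\hat d_s-\sum_i g_{is}\Big)
+\sum_{i,s}\bar\mu_{i(s-1)}\big(g_{is}-g_{i(s-1)}-\bar r_i\big)\\
&+\sum_{i,s}\underline\mu_{i(s-1)}\big(g_{i(s-1)}-g_{is}-\underline r_i\big).
\end{aligned}\tag{2}
$$

Then $R(\mathbf G)\le0$ whenever $\mathbf G$ meets the balance and ramping constraints. Following the standard definition [11, Sec. 28], the multipliers are *optimal* if the Lagrangian $F+R$ has no duality gap:

$$F(\mathbf G)+R(\mathbf G)\ge F^*\qquad\text{for all }\mathbf G\in\mathcal B.\tag{3}$$

This covers every dual solution used in [1]; see Appendix A. The locational marginal price (LMP) in interval $t$ is $\lambda_t$.

## III. Dispatch-Following Incentives and Uplifts

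### A. Equilibrium and lost opportunity cost

At price $\pi_{it}$, output $x$ earns generator $i$ the surplus

$$S_{it}(x)=\pi_{it}x-f_{it}(x).$$

Let $\mathcal K_i$ be the set of self-schedules $(p_1,\dots,p_T)$ that obey its capacity and ramp limits, starting from $g^{\rm R}_{i0}$. The implemented schedule $\mathbf g^{\rm R}_i$ lies in $\mathcal K_i$, because each window enforces the ramp limits from the previously implemented output. The lost opportunity cost is

$$\mathrm{LOC}_i=\sup_{\mathbf p\in\mathcal K_i}\sum_{t\in\mathscr H}\big(S_{it}(p_t)-S_{it}(g^{\rm R}_{it})\big)\ \ge 0.\tag{4}$$

**Definition 1** (Strong equilibrium [1]). *The dispatch and prices form a strong equilibrium if, for all $i$ and $t$,*

1. *the market clears: $\sum_j g^{\rm R}_{jt}=d_t$;*
2. *$g^{\rm R}_{it}$ maximizes $S_{it}(x)$ over those $x\in[0,\bar g_i]$ with $-\underline r_i\le x-g^{\rm R}_{i(t-1)}\le\bar r_i$;*
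3. *$\mathbf g^{\rm R}_i$ maximizes $\sum_{s\in\mathscr H} S_{is}(p_s)$ over $\mathbf p\in\mathcal K_i$.*

### B. Uniform prices

A price is uniform if $\pi_{it}=\pi_t$ for all $i$. The following obstruction is the reason for allowing individual prices.

**Theorem 1** (Uniform pricing and uplifts [1, Theorem 3]). *Suppose that, for two generators and some interval $t^*$,*

1. *their bids have different derivatives at their implemented outputs in $t^*$;*
2. *both outputs lie strictly between the capacity limits;*
3. *their implemented ramps into and out of $t^*$ lie strictly within the ramp limits.*

*Then every uniform price gives at least one of them a positive LOC.*

## IV. Temporal Locational Marginal Price

### A. Two descriptions of TLMP

Fix the window at time $t$, and write $F_{-it}(\mathbf G)=F(\mathbf G)-f_{it}(g_{it})$. Let $V_{it}(y)$ be the infimum of $F_{-it}$ under the constraints of (1), with the capacity limits on $g_{it}$ replaced by $g_{it}=y$. It is $+\infty$ if no such schedule exists.

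Pinning an entry within its capacity limits cannot lower the optimal cost, and pinning it at its optimal value does not raise it. Hence

$$f_{it}(y)+V_{it}(y)\ \ge\ F^*=f_{it}(g^*_{it})+V_{it}(g^*_{it}),\qquad 0\le y\le\bar g_i.\tag{5}$$

**Definition 2** (R-TLMP [1]). *A price $\pi_{it}$ is an R-TLMP if it has either of the following forms in the window at time $t$.*

*(a) Marginal benefit: $V_{it}$ is finite near $g^*_{it}$ and differentiable there, and $\pi_{it}=-V_{it}'(g^*_{it})$.*

*(b) Multiplier formula: for some optimal multipliers,*

$$\pi_{it}=\lambda_t+\Delta\mu_{it}-\Delta\mu_{i(t-1)},\qquad \Delta\mu_{is}:=\bar\mu_{is}-\underline\mu_{is},\tag{6}$$

*where $\Delta\mu_{it}=0$ if the window has only one interval.*

Form (a) is Definition 3 of [1]. Form (b) is its equation (9), which is the form used in its proofs. Inspection of (2) shows that the price (6) is the negative of the coefficient of $g_{it}$ in $R$.

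The next proposition relates the two forms. The main theorem does not depend on it.

**Proposition 1** (Agreement of the two forms). *If the derivative in (a) exists, then all optimal multipliers give the price $-V'_{it}(g^*_{it})$ in (6).*

### B. Dispatch-following incentives of R-TLMP

**Theorem 2** (Strong equilibrium under R-TLMP [1, Theorem 5]). *Assume convex bids, a solution in every window, and $\hat d_t=d_t$ at each time $t$. Let every $\pi_{it}$ be an R-TLMP of either form. Then, for arbitrary forecasts of the later intervals,*

$$S_{it}(x)\le S_{it}(g^{\rm R}_{it})\qquad\text{for all } i,\ t,\text{ and } x\in[0,\bar g_i].\tag{7}$$

*The dispatch and prices form a strong equilibrium, and $\mathrm{LOC}_i=0$ for every $i$.*

The intuition is that TLMP pays a generator what a change in its output is worth to the rest of the window. A profitable change would therefore have lowered the operator's objective. This comparison takes place inside one window, so the accuracy of that window's forecasts is irrelevant.

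Setting $x=0$ in (7) shows that a generator with $f_{it}(0)=0$ recovers its bid-in cost in interval $t$.

### C. Truthful bidding and inexact dispatch

**Corollary 1** (Truthful bidding [1, Theorem 6]). *In the setting of Theorem 2, consider a generator with convex true costs. Suppose it is a price taker: it evaluates every bid at the R-TLMP it receives when bidding truthfully. Then no cost bid earns it more than the truthful one.*

**Corollary 2** (Inexact dispatch). *Allow arbitrary real-valued bids. In each window, implement the first column of any feasible schedule $\mathbf G^*$, and price it by (6) using any multipliers with $\underline\mu,\bar\mu\ge0$. Let $\gamma_t=F(\mathbf G^*)-\inf_{\mathcal B}(F+R)$ be the duality gap at time $t$. Then*

$$\sum_i\mathrm{LOC}_i\le\sum_{t\in\mathscr H}\gamma_t .$$

Corollary 2 is a rolling-window counterpart of the relation between uplift and duality gap for one-shot uniform prices [12].

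## V. Illustrative Example

The following data are adapted from Example II of [1], with $T=W=2$. Quantities are in MW and prices in dollars per MWh.

| | Marginal cost | Capacity | Ramp limit | Initial output |
|---|---|---|---|---|
| G1 | 25 | 500 | 500 | 370 |
| G2 | 30 | 500 | 50 | 50 |

At $t=1$, the forecasts are $(420,600)$. G2 must supply at least $100$ in the second interval, and hence at least $50$ in the first. The optimal schedule is $(370,500)$ for G1 and $(50,100)$ for G2, with $F^*=26250$.

Take $\lambda_1=25$, $\lambda_2=35$, $\bar\mu_{21}=5$, and all other multipliers zero. Then $F+R=31250-10g_{12}\ge F^*$ on $\mathcal B$, so these multipliers are optimal. The R-TLMPs are $25$ for G1 and $30$ for G2.

At $t=2$, the forecasts become $(590,590)$. The implemented outputs are $500$ and $90$, and both prices are $30$. We make two observations.

First, Theorem 1 applies with $t^*=1$. Under the LMPs $(25,30)$, G2 has an LOC of $250$. Under its R-TLMPs $(30,30)$, it has none.

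Second, form (b) is needed here. In the first window, $V_{21}(y)$ is infinite for $y<50$ and has slope $-25$ on $[50,100]$. The derivative in (a) therefore does not exist. The right derivative is no substitute, since it gives the price $25$, at which (7) fails.

## VI. Discussions

The proof in [1] has five stages:

1. apply the envelope theorem to an auxiliary program and identify its multipliers with those of (1);
2. write the KKT system of the dispatch;
3. construct multipliers for the generator's KKT system, which yields the one-shot theorem;
4. apply that theorem to each window, remove the ramping constraints, and extract the first coordinate;
5. reassemble the intervals over the horizon.

Appendix D keeps the last stage and replaces the first four by (8) or (9), according to the form of the price. The original proof is itself elementary, so the gain is in directness and in what has to be assumed. Inequality (8) needs no multipliers and uses the convexity of only one bid. Inequality (9) needs neither smoothness nor uniqueness, and convexity matters for it only in ensuring that optimal multipliers exist.

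Neither inequality depends on the changed entry being in the first column. Applied to every column of a single window with exact forecasts, they also give the equilibrium assertion of the one-shot theorem [1, Theorem 4].

## VII. Conclusion

In the convex single-bus model, the strong equilibrium property of R-TLMP follows from changing one entry of one window and summing the resulting inequality over time. The argument covers both descriptions of the price, including the nonsmooth cases that arise with linear bids.

## Appendix

### A. Preliminaries

We check that the dual solutions of [1] are optimal in the sense of (3). They include capacity multipliers $\underline\rho,\bar\rho\ge0$, so the Lagrangian there is

$$F+R+\sum_{i,s}\big(\bar\rho_{is}(g_{is}-\bar g_i)-\underline\rho_{is}g_{is}\big).$$

At a dual solution, this convex function is minimized at $\mathbf G^*$ with value $F^*$. The last sum is nonpositive on $\mathcal B$, and dropping it gives (3).

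### B. Proof of Theorem 1

Let $k$ be either generator, and suppose that $\mathrm{LOC}_k=0$. By conditions 2 and 3, a small change of either sign in $g^{\rm R}_{kt^*}$ alone keeps its schedule in $\mathcal K_k$. Thus $g^{\rm R}_{kt^*}$ is an interior local maximizer of $S_{kt^*}$, and $f'_{kt^*}(g^{\rm R}_{kt^*})=\pi_{t^*}$. By condition 1, this cannot hold for both generators. ∎

### C. Proof of Proposition 1

Write $g=g^*_{it}$, and let $\pi$ be given by (6). Take any schedule $\mathbf G$ admissible in the definition of $V_{it}(y)$, so that $R(\mathbf G)\le0$. Resetting its $(i,t)$ entry from $y$ to $g$ puts it in $\mathcal B$ and adds $\pi(y-g)$ to $R$. By (5) and (3),

$$f_{it}(g)+V_{it}(g)=F^*\le f_{it}(g)+F_{-it}(\mathbf G)+\pi(y-g).$$

Taking the infimum over $\mathbf G$ shows that $g$ minimizes $V_{it}(y)+\pi y$ over $\mathbb R$. Hence $V'_{it}(g)=-\pi$ when the derivative exists. ∎

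### D. Proof of Theorem 2

Fix $i$, $t$, and $x\in[0,\bar g_i]$. Write $f=f_{it}$, $V=V_{it}$, $\pi=\pi_{it}$, $g=g^{\rm R}_{it}$, and $u=x-g$. Inequality (7) states that $\pi u\le f(x)-f(g)$.

*Form (a).* For $0<\varepsilon\le1$, (5) and the convexity of $f$ give

$$V(g)-V(g+\varepsilon u)\ \le\ f(g+\varepsilon u)-f(g)\ \le\ \varepsilon\big(f(x)-f(g)\big).\tag{8}$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The left side tends to $\pi u$, which proves (7).

*Form (b).* Let $\mathbf G\in\mathcal B$ be $\mathbf G^*$ with its $(i,t)$ entry changed from $g$ to $x$. This change adds $f(x)-f(g)$ to $F$ and $-\pi u$ to $R$. By (3) and $R(\mathbf G^*)\le0$,

$$F^*\ \le\ F(\mathbf G)+R(\mathbf G)\ \le\ F^*+f(x)-f(g)-\pi u,\tag{9}$$

which again proves (7).

The market clears because $\hat d_t=d_t$. Since $\mathbf g^{\rm R}_i\in\mathcal K_i$, inequality (7) gives condition 2 of Definition 1. For any $\mathbf p\in\mathcal K_i$, summing (7) over $t$ with $x=p_t$ gives condition 3 and $\mathrm{LOC}_i=0$. ∎

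### E. Proof of Corollary 1

Under the truthful bid, $S_{it}$ is the generator's true profit in interval $t$. Any other cost bid leads to outputs $x_t\in[0,\bar g_i]$. At the fixed prices, these earn $\sum_tS_{it}(x_t)$, which is at most $\sum_tS_{it}(g^{\rm R}_{it})$ by (7). ∎

### F. Proof of Corollary 2

Choose $\mathbf p_i\in\mathcal K_i$ for each $i$. In the window at time $t$, let $\mathbf G\in\mathcal B$ be $\mathbf G^*$ with its first column replaced by $(p_{1t},\dots,p_{Nt})$. As in (9),

$$F(\mathbf G^*)-\gamma_t\le F(\mathbf G)+R(\mathbf G)\le F(\mathbf G^*)-\sum_i\big(S_{it}(p_{it})-S_{it}(g^{\rm R}_{it})\big).$$

The last sum is therefore at most $\gamma_t$. Summing over $t$ and taking the supremum over each $\mathbf p_i$ gives the bound. ∎
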